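\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist{noitemsep}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\lca}{\operatorname{lca}}
\newcommand{\src}{\mathsf{in}}
\newcommand{\snk}{\mathsf{out}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Predicting unobserved conditional independences:\\ tight generalization bounds from treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A DAG that fits the outcomes of conditional independence tests on some subsets of $n$ variables can be used to predict the outcomes on other subsets. Janzing, Faller and Vankadara bounded the error of such predictions by counting graphs, and asked whether the VC dimension is smaller than this count suggests.

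We show that, for DAGs of treewidth at most $t$ and tests that involve at most $r$ variables, the VC dimension is $\Theta(n(t+\log r))$. The constants are absolute, so the result is tight in all three parameters at once. The upper bound allows any number of latent variables, and the lower bound uses none.

This yields a generalization bound that charges every DAG according to its own treewidth, and it determines the number of data sets needed for prediction up to a constant factor. For polytrees and tests on triples, the number is linear in $n$, where the earlier bound was of order $n\log n$.
\end{abstract}

\section{Introduction}

Causal hypotheses are hard to check when no interventions are available. \citet{JFV}, building on \citet{Janzing2018}, proposed a check that needs none. One fits a causal model to test outcomes on those subsets of variables that were observed together, and judges it by its predictions for other subsets. A class of DAGs then becomes a class of classifiers. The main theorem of \citet{JFV} bounds the gap between the expected error and the error on $k$ data sets by a term of order $\sqrt{h\log(k/h)/k}$, where $h$ is the VC dimension of the class.

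\paragraph{Capacity by counting.}
Such a bound is only as good as the available estimate of $h$. For conditional independences on $n$ variables, \citet{JFV} obtain $h\le n\log_2 n+n(n-1)/2$ for all DAGs and $h\le n(\log_2n+1)$ for polytrees. Both estimates come from the logarithm of the number of models, and the authors leave it open whether one can do better. Their central application, which predicts independences $Y_1\perp Y_2\mid Y_3$ by a polytree, therefore asks for order $n\log n$ data sets.

\subsection{Why should counting overestimate the capacity?}

A graph contains much information that a given list of tests never asks about.

\begin{example}[causal chains]\label{ex:chain}
A directed path through all $n$ variables entails $Y_1\perp Y_2\mid Y_3$ exactly when $Y_3$ lies between $Y_1$ and $Y_2$. These paths define $n!/2$ different predictors. Now fix $m$ triples, and join two variables if they occur in a common triple. The predictions for the triples depend only on how the path orients these at most $3m$ pairs. An acyclic orientation is determined by its out-degrees, so there are at most $(1+6m/n)^n$ patterns of predictions. This is less than $2^m$ once $m\ge5n$.
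\end{example}

The example relies on the linear order. In a general DAG, paths branch and pass through colliders, and one conditioning variable can open some paths while it blocks others. We show that the conclusion survives, and we determine what the width of the graph and the size of the tests cost.

\subsection{Our contributions}

\begin{enumerate}[(a)]
\item The VC dimension of DAGs of treewidth at most $t$, as predictors for tests on at most $r$ variables, is $\Theta(n(t+\log r))$. Latent variables do not change this order (Theorem~\ref{thm:vc} in Section~\ref{sec:capacity}).
\item With high probability, every DAG $G$ has generalization gap $O(\sqrt{n(\tw(G)+\log r)/k})$, where $\tw(G)$ is its treewidth. The resulting number of data sets is optimal among all prediction methods (Theorems~\ref{thm:gen} and~\ref{thm:opt} in Section~\ref{sec:gen}).
\item Without latent variables and for $r\ge3$, counting overestimates the order of the VC dimension precisely when $t=o(\log n)$ and $r=n^{o(1)}$. Bounded in-degree does not give the same saving as bounded treewidth (Section~\ref{sec:revisit}).
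\end{enumerate}

\subsection{Related work}

The closest work is that of \citet{JFV} and \citet{Janzing2018}. Predicting independences from overlapping data sets is also the aim of integrative causal inference \citep{Tsamardinos}. Their counting argument extends to treewidth $t$ through the enumeration of such graphs \citep{Baste}. For fully observed DAGs it gives $O(n(t+\log n))$, which is the best earlier bound known to us.

Linear bounds are known for predicting the shape of a tree on a few of its leaves. \citet{Avdiukhin} treat rooted triplets and tuples of constant size, and \citet{Arvanitakis} treat quartets by counting sign patterns of polynomials. For posets whose cover graphs have treewidth $t$, the order relation is a Boolean function of a bounded number of linear orders \citep{Felsner}, and $2^{O(t^2)}$ orders suffice \citep{Joret}. Such representations lead to bounds linear in $n$ for queries on pairs, as in Example~\ref{ex:chain}, but they do not give our dependence on $t$ and $r$. \citet{Paszke} bound the VC density of definable set systems inside one fixed tree-like graph. In our problem the graph itself is the hypothesis.

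Several tools in our proof are borrowed. We use the Bayes-ball form of d-separation \citep{Shachter,Koster}. Summarizing the pieces of a tree between the common ancestors of some marked nodes is standard for tree automata, see \citet{Paszke}. Our elimination procedure is modelled on tree contraction and top trees \citep{Miller,Alstrup}, and one estimate follows the style of backwards analysis \citep{Seidel}. The logarithmic lower bound adapts the idea of \citet{Littlestone} for sparse disjunctions.

\section{The formal setting}

We use the setting of \citet{JFV}, extended to latent variables and to independences between sets. Let $S=\{X_1,\dots,X_n\}$ be the observed variables. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

\subsection{DAGs as models for conditional independences}

\begin{definition}[queries and predictions]
A \emph{query} is a triple $q=(\bX,\bY,\bZ)$ of disjoint subsets of $S$ with $\bX$ and $\bY$ non-empty. Its \emph{size} is $|\bX\cup\bY\cup\bZ|$. For a finite DAG $G$ whose nodes include $S$, we put $Q_G(q)=0$ if $\bZ$ d-separates $\bX$ from $\bY$ in $G$, and $Q_G(q)=1$ otherwise. The nodes outside $S$ are \emph{latent}.
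\end{definition}

A \emph{tree decomposition} of $G$ is a tree with a set of nodes of $G$, called a bag, attached to each tree node. The two ends of every arrow must lie in a common bag, and the bags containing any given node of $G$ must form a non-empty subtree. The \emph{treewidth} $\tw(G)$ is the least $t$ for which bags of size $t+1$ suffice. Thus it refers to the skeleton of $G$, latent nodes included, and not to the moral graph. Polytrees have treewidth $1$.

\begin{definition}[model class and VC dimension]
Let $\cG_t$ be the class of DAGs that contain $S$ and have treewidth at most $t$. Queries $q_1,\dots,q_m$ are \emph{shattered} by $\cG_t$ if the \emph{pattern} $(Q_G(q_1),\dots,Q_G(q_m))$ takes all $2^m$ values for $G\in\cG_t$. The VC dimension $h(n,t,r)$ is the largest number of queries of size at most $r$ that are shattered by $\cG_t$.
\end{definition}

\subsection{Predicting test outcomes}

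Each data set $D$ comes with a query $q_D$ and contains joint observations of the variables in that query. A fixed test returns $Q_T(D)\in\{0,1\}$. We make no assumption on the correctness of the test.

\begin{definition}[empirical and expected error]
For data sets $D_1,\dots,D_k$ drawn independently from a distribution $P_D$, let
\[
L(G)=\frac1k\sum_{i=1}^k|Q_T(D_i)-Q_G(q_{D_i})|,\qquad
\bar L(G)=\Exp\,|Q_T(D)-Q_G(q_D)|.
\]
The expected error of any other function of the query is defined in the same way.
\end{definition}

\section{Capacity of DAGs of given treewidth}\label{sec:capacity}

\subsection{Upper bound}

We count patterns instead of graphs.

\begin{lemma}[number of patterns]\label{lem:count}
Let $t\ge1$ and $r\ge2$. On any $m$ queries of size at most $r$, the class $\cG_t$ produces at most
\[
2^{O(nt)}\,\bigl(r\,(1+m/n)\bigr)^{O(n)}
\]
patterns.
\end{lemma}

The proof is in Appendix~A. It describes a pattern by a short message, and we outline the idea here.

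What a piece of a tree decomposition does to d-connecting paths can be written down with $O(t^2)$ bits. We can afford this for only $O(n/t)$ pieces. We therefore first arrange the variables in groups of size $O(t)$, whose positions in the tree are specified relative to $O(n/t)$ marked tree nodes. These marks are eliminated one by one, and each is located only relative to the marks with which it shares a query. This avoids the cost of $\log n$ bits per variable.

It remains to describe the effect of a group of $j$ variables with $O(jt)$ bits, even when $j$ is much smaller than $t$. Groups that lie in the same piece can share one description. For the others, we show that a fixed piece admits only $2^{O(jt)}$ different effects. The list of these effects is expensive, but it has to be sent for only very few pieces.

\subsection{Lower bound}

\begin{lemma}[shattered queries]\label{lem:lower}
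Let $n\ge4$. The following hold without latent variables and with $|\bX|=|\bY|=1$.
\begin{enumerate}[(a)]
\item For $1\le t<n$, DAGs of treewidth at most $t$ shatter at least $nt/4$ queries of size $2$.
\item Polytrees shatter $n-2$ queries of size $2$, and also $n-2$ queries of size $3$.
\item For $\ell\ge1$ with $2^\ell\le n-2$, polytrees shatter $\ell(n-1-2^\ell)$ queries of size $2^{\ell-1}+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $t'=\min\{t,\lfloor n/2\rfloor\}\ge t/2$. Call $t'$ variables sources and the others sinks, and allow any set of arrows from sources to sinks. The treewidth is at most $t'$. A source and a sink are d-connected given $\emptyset$ exactly when they are adjacent. This shatters $t'(n-t')\ge nt/4$ queries.

(b) Fix an arrow $o\to v$, and attach every other variable $y$ by either $y\to v$ or $v\to y$. In the first case $o$ and $y$ are d-separated by $\emptyset$ but not by $\{v\}$. In the second case the reverse holds.

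(c) Take a root $o$ with one child $v_A$ for each $A\subseteq\{1,\dots,\ell\}$. Make each remaining variable $y$ a child of $v_{A(y)}$, where the set $A(y)$ is arbitrary. Then $\{v_A:i\in A\}$ d-separates $o$ from $y$ exactly when $i\in A(y)$. The queries indexed by the pairs $(y,i)$ are thus shattered.
\end{proof}

\begin{theorem}[VC dimension]\label{thm:vc}
For $n\ge4$, $1\le t<n$ and $2\le r\le n$,
\[
h(n,t,r)=\Theta\bigl(n\,(t+\log r)\bigr).
\]
The upper bound holds for all $t\ge1$. The lower bound holds already without latent variables, and for $t=1$ it holds already for polytrees.
\end{theorem}

\begin{proof}
If $h$ queries are shattered, Lemma~\ref{lem:count} gives
\[
h/n\le c\,\bigl(t+\log_2r+\log_2(1+h/n)\bigr)
\]
for an absolute constant $c$. Since $c\log_2(1+u)\le u/2+O(1)$ for $u\ge0$, we obtain $h/n=O(t+\log r)$.

Parts (a) and (b) of Lemma~\ref{lem:lower} give the lower bound $\Omega(nt)$, which suffices for $r\le3$. For $r\ge4$, apply part (c) with $\ell=\lfloor\log_2r\rfloor-1$. Then $2^\ell\le n/2$ and $\ell\ge\frac13\log_2r$, and the queries have size at most $r/4+2\le r$. Hence at least $\frac1{12}n\log_2r$ queries are shattered. The larger of the two lower bounds is at least half their sum.
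\end{proof}

\section{Generalization bounds}\label{sec:gen}

We use three known facts about a class of binary classifiers with VC dimension $h\ge2$ and $k$ independent labelled examples.
\begin{enumerate}[(i)]
\item With probability at least $1-\eta$, the empirical and the expected error differ by $O(\sqrt{(h+\ln(1/\eta))/k})$, simultaneously for all classifiers in the class \citep[Theorem~6.8]{SSBD}.
\item Let $0<\epsilon,\eta<1/100$. To come within $\epsilon$ of the least expected error in the class, with probability $1-\eta$ and for every distribution, $\Theta((h+\ln(1/\eta))/\epsilon^2)$ examples are necessary and sufficient \citep[Theorem~6.8 and Chapter~28]{SSBD}.
\item If only distributions are admitted for which that least error is zero, the number is $\Theta((h+\ln(1/\eta))/\epsilon)$ \citep{Ehrenfeucht,Hanneke}.
\end{enumerate}

\subsection{A bound for every DAG}

\begin{theorem}[generalization bound]\label{thm:gen}
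There is an absolute constant $c$ with the following property. Let $n\ge4$ and $2\le r\le n$, and let $P_D$ be any distribution of data sets whose queries have size at most $r$. With probability at least $1-\eta$, every DAG $G$ that contains $S$ satisfies
\begin{equation}\label{eq:gen}
|\bar L(G)-L(G)|\le c\,\sqrt{\frac{n\,(\tw(G)+\log_2r)+\ln(1/\eta)}{k}}.
\end{equation}
\end{theorem}

\begin{proof}
The pairs $(q_{D_i},Q_T(D_i))$ are independent labelled examples. For each $t\ge1$, apply (i) to $\cG_t$ with failure probability $2^{-t}\eta$, and insert Theorem~\ref{thm:vc}. The extra term $t\ln2$ is absorbed by $nt$. Now take a union bound over $t$. DAGs of treewidth $0$ are covered by $t=1$, because $\log_2r\ge1$.
\end{proof}

The treewidth need not be fixed in advance, so the right-hand side of \eqref{eq:gen} can serve as a penalty when choosing a DAG. Compared with Theorem~1 of \citet{JFV}, the factor $\log(k/h)$ disappears by the standard fact (i). The new content is the capacity term.

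\subsection{The number of data sets is optimal}

\begin{theorem}[number of data sets]\label{thm:opt}
Let $n,t,r$ be as in Theorem~\ref{thm:vc}, and let $0<\epsilon,\eta<1/100$. Suppose that the test can return either outcome for each query. Consider methods that, for every $P_D$ on queries of size at most $r$, return with probability at least $1-\eta$ a predictor with expected error at most $\min_{G\in\cG_t}\bar L(G)+\epsilon$. The least number of data sets for which such a method exists is
\[
\Theta\left(\frac{n\,(t+\log r)+\ln(1/\eta)}{\epsilon^2}\right),
\]
and minimizing $L$ over $\cG_t$ attains this order. If only those $P_D$ are admitted for which the minimum is zero, the least number is $\Theta\bigl((n(t+\log r)+\ln(1/\eta))/\epsilon\bigr)$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:vc} together with (i) and (iii). For the lower bounds, fix for each query one data set with outcome $0$ and one with outcome $1$. Every distribution of labelled queries then corresponds to a distribution $P_D$, and a data set carries no information beyond its query and its label. Hence (ii) and (iii) apply.
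\end{proof}

\begin{example}[polytrees and random triples]
In the main scenario of \citet{JFV}, triples are drawn uniformly at random and a polytree is fitted to the test outcomes. By Theorem~\ref{thm:gen}, $O(n/\epsilon^2)$ triples make the gap at most $\epsilon$ with probability $0.99$.

Linear growth is needed even for this particular distribution. Let the outcomes be those entailed by a uniformly random directed path. After $n/6$ triples, at least half of the variables have not been seen. A new triple consists of unseen variables with probability at least $1/8-o(1)$. By symmetry, the independence then holds with conditional probability $1/3$. Every predictor based on the observed outcomes thus has average error at least $1/24-o(1)$.
\end{example}

\begin{remark}[scope]
The improvement concerns the order of growth. Our constants are large, and for moderate $n$ the counting bounds may be numerically smaller. Like \citet{JFV}, we assume independently drawn data sets. We make no claim that a minimizer of $L$ can be found efficiently.
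\end{remark}

\section{Revisiting the choice of a model class}\label{sec:revisit}

\paragraph{When is counting tight?}
Let $r\ge3$ and consider fully observed DAGs of treewidth at most $t<n$. The logarithm of the number of predictors is $\Theta(n(t+\log n))$. Counting graphs gives the upper bound, and Example~\ref{ex:chain} and Lemma~\ref{lem:lower}(a) give the lower bound. By Theorem~\ref{thm:vc}, the VC dimension has smaller order exactly when $t=o(\log n)$ and $r=n^{o(1)}$. For the class of all DAGs, the order $n^2$ therefore cannot be improved. For polytrees and unrestricted tests, Lemma~\ref{lem:lower}(c) with $\ell=\lfloor\log_2(n/\log_2n)\rfloor$ gives $(1-o(1))\,n\log_2n$, which matches even the leading constant of \citet{JFV}.

\paragraph{Few parents are not enough.}
DAGs of in-degree at most $2$ have VC dimension $\Omega(n\log n)$ already for queries of size $2$. Take $\ell=\lfloor\log_2n\rfloor-1$ roots $v_{\{1\}},\dots,v_{\{\ell\}}$. For each $A\subseteq\{1,\dots,\ell\}$ with $|A|\ge2$, add a node $v_A$ with parents $v_{\{\max A\}}$ and $v_{A\setminus\{\max A\}}$. Give each of the at least $n/2$ remaining variables $y$ the parent $v_{A(y)}$, or no parent if $A(y)=\emptyset$. Then $y$ and $v_{\{i\}}$ are d-connected given $\emptyset$ exactly when $i\in A(y)$, so these pairs are shattered.

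\section{Conclusions}

For predicting conditional independence tests, the capacity of a class $\cG_t$ per observed variable is, up to a constant factor, the treewidth plus the logarithm of the size of the tests. The two costs add, and latent variables cost nothing beyond their effect on the treewidth. It would be useful to have constants small enough for practical values of $n$, and an equally sharp result for real-valued properties such as partial correlations.

\appendix
\section*{Appendix A}

This appendix proves Lemma~\ref{lem:count}. From now on, `variable' means observed variable, and we write $y\in q$ if the variable $y$ occurs in the query $q$. After adding $n$ queries, we may assume that $m\ge n$ and that every variable occurs in some query. Put
\[
w=4(t+1),\qquad\lambda=\log_2(wrm/n).
\]
We describe the pattern of a DAG $G\in\cG_t$ by a message of $O(n(w+\lambda))$ bits to a receiver who knows the queries. An integer $i\ge0$ is sent in a self-delimiting code with $O(\log(2+i))$ bits. All free choices are made by fixed rules.

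\subsection*{A.1\quad d-separation along a tree}

We use the following characterization \citep{Shachter,Koster}. We have $Q_G(\bX,\bY,\bZ)=1$ exactly when there is a walk from $\bX$ to $\bY$, with repeated nodes allowed, on which all colliders lie in $\bZ$ and all other inner nodes lie outside $\bZ$.

Give each node $v$ of $G$ four \emph{vertices} $v_1,v_2,v_3,v_4$. They stand for arriving from a parent, arriving from a child, leaving to a parent and leaving to a child. Add two vertices $\src$ and $\snk$. An arrow $u\to v$ yields the arcs $u_4\to v_1$ and $v_3\to u_2$. The \emph{role} of $v$ in the query yields further arcs:
\begin{itemize}
\item if $v\in\bZ$, the arc $v_1\to v_3$;
\item if $v\notin\bZ$, the arcs $v_1\to v_4$, $v_2\to v_3$ and $v_2\to v_4$;
\item if $v\in\bX$, also $\src\to v_3$ and $\src\to v_4$;
\item if $v\in\bY$, also $v_1\to\snk$ and $v_2\to\snk$.
\end{itemize}
A node that does not occur in the query is \emph{idle}. Now $Q_G(q)=1$ exactly when $\snk$ is reachable from $\src$.

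If the role arcs of the variables are removed, the reachability relation among their $4n$ vertices determines all answers. It takes $O(n^2)$ bits, which proves the lemma for $t\ge n$. We may thus assume $t<n$, so that $w\le4n$.

Take a tree decomposition $\cT$ of $G$ with bags of size at most $t+1$. By adding nodes, we may assume that $\cT$ is rooted with an empty root bag, that each node has at most two children, which are ordered, and that each variable $y$ has its own leaf with bag $\{y\}$. We identify $y$ with this leaf.

The edge above a node $u$ of $\cT$ carries $w$ numbered \emph{ports}. They include a copy of each vertex of each member of the bag of $u$, and the unused ports are isolated. A variable owns only its role arcs, which involve $\src$, $\snk$ and the first four ports of its edge. Every other node $u$ owns arcs in both directions between all copies of the same vertex on the edges at $u$. On the edge above it, it also owns the arcs of all arrows and all latent nodes in its bag. All copies of a vertex are then mutually reachable. Hence the union of all owned arcs connects $\src$ to $\snk$ exactly when $Q_G(q)=1$.

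For a connected set $K$ of nodes of $\cT$, let $\partial K$ be the set of its neighbours outside $K$. They correspond one to one to the edges leaving $K$, which we order by a depth-first traversal of $\cT$. We will often use the following observation:
\begin{equation}\label{eq:F}
\text{a connected set that avoids $\partial K$ is contained in $K$ or disjoint from $K$.}
\end{equation}
A \emph{cell} is a non-empty connected set $K$ with $|\partial K|\le2$. A \emph{piece} is a cell or a single node. The \emph{terminals} of a piece are $\src$, $\snk$ and the ports of its at most three leaving edges.

\begin{definition}[responses and catalogues]
Let $K$ be a piece. Given the roles, its \emph{transfer relation} is the reachability relation among its terminals under the arcs owned by nodes of $K$. Its \emph{idle relation} is the transfer relation when all variables are idle.

The \emph{response} of $K$ to a tuple of $j$ distinct variables in $K$ is the function that maps each assignment of roles to the $j$ positions to the resulting transfer relation, with all other variables idle. The \emph{catalogue} of $K$ lists, for each $0\le j\le w$, the set of its responses to $j$-tuples. It does not say which tuples produce them.
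\end{definition}

Suppose that a piece is partitioned into pieces, and that we know how their leaving edges match up. Then the transfer relations of the parts determine that of the whole, because a path can change parts only at terminals. The same holds for responses, if we know which variable of the tuple lies in which part. It also holds for catalogues, since we can run over all distributions of the positions among the parts and over all responses in the catalogues of the parts. We call these operations \emph{gluing}.

\begin{lemma}[few responses]\label{lem:resp}
\begin{enumerate}[(a)]
\item A response to a tuple of at most $2w$ variables can be specified with $O(w^2)$ bits. Hence a catalogue can be specified with $B$ bits, where $2\le B=2^{O(w^2)}$ depends only on $w$.
\item For $1\le j\le w$, a fixed piece has at most $2^{O(jw)}$ different responses to $j$-tuples.
\end{enumerate}
\end{lemma}

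\begin{proof}
(a) Remove the role arcs of the variables in the tuple. The reachability relation among the terminals and the four ports of each of these variables determines the response. This is a relation on $O(w)$ vertices. A catalogue is specified by one bit for each possible response.

(b) Let the piece have $\rho$ responses to $j$-tuples, and fix one tuple for each. Put $g=\lceil w/j\rceil$. For any sequence of $g$ responses, the corresponding tuples contain at most $gj\le2w$ variables together. The sequence is determined by the response to their union and by the positions of the $g$ tuples within the union. By (a), we get $\rho^g\le2^{O(w^2)}(2w)^{2w}=2^{O(w^2)}$. Since $g\ge w/j$, the claim follows.
\end{proof}

\subsection*{A.2\quad Eliminating markers}

A \emph{marker} is a label placed at a node of $\cT$ that is not a variable. Several markers may share a node, and we use the same letter for a marker and its node. For a set $W$ of markers or nodes, let
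\[
\cl(W)=\{\lca(u,v):u,v\in W\},
\]
where $\lca$ denotes the lowest common ancestor. This set is closed under $\lca$ and has at most $2|W|$ nodes. The closure of a set of markers contains no variable.

Every component of $\cT\setminus\cl(W)$ is a cell. It has at most one boundary node above it. It also has at most one below it, since the $\lca$ of two such nodes would lie in the component.

The single nodes of $\cl(W)$ and the components of $\cT\setminus\cl(W)$ are the \emph{parts} of $W$. The \emph{diagram} of $W$ is the ordered rooted tree formed by these parts. It records how their leaving edges match up and where each marker of $W$ sits. The diagram of $W$ determines the diagram of each subset of $W$, whose parts are unions of parts of $W$. By \eqref{eq:F}, every connected set with boundary in $\cl(W)$ is a union of parts of $W$.

\paragraph{One step.}
Suppose that we have $M$ markers and a family $(U_i)$ of sets of markers. A \emph{step} eliminates one of the remaining markers, say $x$. Let
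\[
N_x=\bigcup_{i:\,x\in U_i}U_i\setminus\{x\}.
\]
If $x\in\cl(N_x)$, put $P=\emptyset$ and choose a set $R_x\subseteq N_x$ of at most two markers whose $\lca$ is $x$. Otherwise, let $P$ be the component of $\cT\setminus\cl(N_x)$ that contains $x$, and choose a set $R_x\subseteq N_x$ of at most four markers with $\partial P\subseteq\cl(R_x)$.

A \emph{tracked set} is a subset $W$ of some $U_i$, possibly $U_i$ itself. The step replaces it by
\[
W'=\begin{cases}(W\setminus\{x\})\cup R_x&\text{if }x\in W,\\ W&\text{otherwise.}\end{cases}
\]
This preserves inclusions between tracked sets. The \emph{atoms} of the step are the $O(1)$ parts of $R_x\cup\{x\}$. The \emph{record} of the step consists of $R_x$ and the diagram of $R_x\cup\{x\}$. A receiver who knows the initial sets, the order of elimination and the records can follow all the updates.

Put $A_x=P\cap\cl(R_x\cup\{x\})$. For every tracked set $W$ that contains $x$,
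\begin{equation}\label{eq:cl}
\cl(W\cup W')=\cl(W')\cup A_x,\qquad\cl(W')\cap P=\emptyset.
\end{equation}
The second statement holds because $W'\subseteq N_x$. The first is clear if $P=\emptyset$. Otherwise we have $x\in A_x$, and it remains to consider $\lca(x,v)$ for $v\in W'$. If $v$ lies in the subtree of the lower boundary node $b$ of $P$, then $\lca(x,v)=\lca(x,b)\in A_x$. If not, then $P$ has an upper boundary node $b'$ and $\lca(x,v)=\lca(b',v)\in\cl(W')$. This proves \eqref{eq:cl}.

The \emph{load} of a marker $x$ is $\sum_{i:\,x\in U_i}|U_i|$. The \emph{potential} is $\sum_i|U_i|^2$, which is the sum of all loads.

\begin{lemma}[cost of elimination]\label{lem:cost}
Let $\Phi$ be the initial potential, and let each step eliminate a marker of least load. When $j\ge1$ markers remain, the potential is at most $\Phi\,(M/j)^{15}$, and the next marker has load at most $(\Phi/M)(M/j)^{16}$. All records together take $O(M\log(2+\Phi/M))$ bits. If the markers are eliminated in uniformly random order instead, these bounds hold in expectation.
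\end{lemma}

\begin{proof}
A set of size $u\ge1$ that contains $x$ grows by at most $3$, and $(u+3)^2-u^2\le15u$. So the potential grows by at most $15$ times the load of $x$. With $j$ markers left, this load is at most $1/j$ times the potential, in conditional expectation for the random order. The first two bounds follow from $\prod_{i=j+1}^M(1+15/i)\le(M/j)^{15}$.

Since $|N_x|$ is at most the load of $x$, a record takes $O(\log(2+\text{load}))$ bits. Sum over $j$ and use $\sum_{j=1}^M\ln(M/j)\le M$. For the random order, use Jensen's inequality as well.
\end{proof}

\begin{lemma}[recovering diagrams]\label{lem:diag}
Suppose that all markers are eliminated, and that the receiver knows the initial sets, the order and the records. Let $W$ be a tracked set whose initial value the receiver knows.
\begin{enumerate}[(a)]
\item For each step, the receiver can compute the diagram of $W\cup W'$, and hence those of $W$ and $W'$.
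\item Given the idle relations of all atoms, it can compute the idle relations of all parts of these diagrams.
\item Given the catalogues of the atoms of the last $j\ge1$ steps, it can compute the catalogues of all parts of $W$ at the time when $j$ markers remain.
\end{enumerate}
\end{lemma}

\begin{proof}
Go backwards through the steps. At the end $W$ is empty, and its only part is $\cT$, which is partitioned by the atoms of the last step. A step with $x\notin W$ changes nothing.

Let $x\in W$, and suppose that the diagram of $W'$ is known. If $P=\emptyset$, then $x$ sits at the $\lca$ of $R_x\subseteq W'$. Otherwise $P$ is a part of both $R_x$ and $W'$, and the record identifies it. By \eqref{eq:cl}, replacing $P$ by the atoms inside $P$ gives the diagram of $W\cup W'$. Merging parts gives the diagram of $W$. Idle relations and catalogues are carried along by gluing.
\end{proof}

\paragraph{How a step affects a cell.}
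Let $W$ be a tracked set, and let $K$ be a cell with $\partial K\subseteq\cl(W)$. The step \emph{hits} $(K,W)$ if $x\in W$ and $\partial K\cap P\neq\emptyset$. For $P\ne\emptyset$, a \emph{branch} is a component of $\cT\setminus(P\cup\partial P)$.

\begin{lemma}[trimming a cell]\label{lem:trim}
\begin{enumerate}[(a)]
\item If the step does not hit $(K,W)$, then $\partial K\subseteq\cl(W')$.
\item If it does, then for every branch $F$ the set $K\cap F$ is empty or a cell with boundary in $\cl(W')$.
\item If it does, then $K$ is a disjoint union of atoms of the step and at most one set $K\cap F$ with $F$ a branch.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is trivial for $x\notin W$, and follows from \eqref{eq:cl} otherwise.

(b) An intersection of connected sets in a tree is connected, and $\partial(K\cap F)\subseteq(\partial K\cap F)\cup\partial F$. The set $\partial F$ consists of one node of $\partial P\subseteq\cl(W')$. The set $\partial K\cap F$ has at most one node, because $\partial K$ meets $P$. By \eqref{eq:cl}, that node lies in $\cl(W')$.

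(c) By \eqref{eq:cl}, we have $\partial K\cap P\subseteq A_x$. So at most one node of $\partial K$ lies outside $\cl(R_x\cup\{x\})$, and such a node lies in a branch $F$. Put $F=\emptyset$ if there is no such node. The set $F$ is a union of atoms, because $\partial F\subseteq\cl(R_x)$. Every other atom is a single node or avoids $\partial K$. By \eqref{eq:F}, it is contained in $K$ or disjoint from $K$.
\end{proof}

\subsection*{A.3\quad Grouping the variables}

\begin{lemma}[groups]\label{lem:groups}
There are $M$ markers with $n/w\le M=O(n/w)$, and a partition of the variables into \emph{groups} of size at most $w$, with the following properties.
\begin{enumerate}[(a)]
\item Each group $C$ has a cell $K_C\supseteq C$ and a set $W_C$ of at most four markers with $\partial K_C\subseteq\cl(W_C)$.
\item Distinct groups that meet a common query have disjoint cells.
\item With $O(n\lambda)$ bits one can send $M$, the groups, the sets $W_C$, and for each $C$ the parts of $W_C$ that make up $K_C$.
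\end{enumerate}
\end{lemma}

\begin{proof}
Place a marker $x_y$ at the parent of each variable $y$, and put $U_q=\{x_y:y\in q\}$ for each query. The potential is at most $mr^2$. Eliminate markers of least load until $\lceil n/w\rceil$ remain. By Lemma~\ref{lem:cost}, every eliminated marker has load at most $\ell^*=(mr^2/n)\,w^{16}$, and the final potential is at most $mr^2w^{15}$.

For each variable $y$ we maintain a tracked set $W(y)$, a cell $K(y)$ and a tag. Initially $W(y)=\{x_y\}$, $K(y)=\{y\}$, and the tag is $y$. At all times $W(y)\subseteq U_q$ for every query $q$ that contains $y$. If a step hits $(K(y),W(y))$, we update as follows.
\begin{itemize}
\item If $y\in P$, the new cell is $P$ and the new tag is the eliminated marker $x$.
\item Otherwise $y$ lies in a branch $F$, since $\partial P$ contains no variable. The new cell is $K(y)\cap F$, and the tag is kept.
\end{itemize}
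Without a hit, cell and tag are kept. By Lemma~\ref{lem:trim} and the choice of $R_x$, we always have $y\in K(y)$ and $\partial K(y)\subseteq\cl(W(y))$.

\medskip\noindent
\textbf{Invariant:} two variables $y,y'$ of a common query $q$ have disjoint cells, or they have the same cell and the same tag.

This holds initially, and a step that hits neither variable preserves it. Suppose that both are hit. Then each receives either $P$ with tag $x$, or the intersection of its old cell with a branch. Since $P$ and the branches are pairwise disjoint, the invariant is preserved.

Suppose that only $y$ is hit. We claim that $\partial K(y')$ avoids $P$. If $x\in W(y')$, this is the definition of not being hit. Otherwise $W(y')\subseteq N_x$, because $x\in W(y)\subseteq U_q$, and $\cl(N_x)$ avoids $P$. It follows that $K(y)\ne K(y')$, so these cells are disjoint. The new cell of $y$ is either a subset of the old one or equal to $P$. In the latter case $y\in P\setminus K(y')$, so $P$ is disjoint from $K(y')$ by \eqref{eq:F}. This proves the invariant.

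\medskip\noindent
\textbf{Classes.}
At the end, join two variables if they occur in a common query and have the same cell. Call the connected components \emph{classes}. Each class has one cell and one tag, and distinct classes that meet a common query have disjoint cells. A tag $x$ is given only to variables of queries $q$ with $x\in U_q$ at the time when $x$ is eliminated. Hence each class has at most $r\ell^*=2^{O(\lambda)}$ members.

We send the records, which take $O(n\lambda)$ bits and let the receiver compute all sets $W(y)$. We send the classes as a rooted spanning forest, in which each variable names its parent among the variables that share a query with it. These lists of candidates have total length at most $mr^2$. By concavity of the logarithm, the forest takes $O(n\lambda)$ bits.

A class $C$ with at most $w$ members becomes a group and keeps its cell. We choose $W_C$ inside $W(y)$ for the first member $y$ of $C$, with two markers for each boundary node. We have $\sum_y|W(y)|\le r\sum_q|U_q|\le mr^3w^{15}$. By concavity again, these choices take $O(n\lambda)$ bits.

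\medskip\noindent
\textbf{Splitting large classes.}
Let $C$ be a class with more than $w$ members, and let $K$ be its cell. Repeatedly select a lowest node of $\cT$ whose subtree contains more than $w$ uncovered members of $C$, and declare these members covered. This yields a set $A$ of at most $|C|/w$ nodes, none of them a leaf. Each component of $\cT\setminus A$ contains at most $w$ members of $C$.

Place a new marker at each of the $O(|C|/w)$ nodes of $\cl(A\cup\partial K)$, none of which is a variable. Every component of $\cT\setminus\cl(A\cup\partial K)$ that meets $C$ is a cell, and it is contained in $K$ by \eqref{eq:F}. The members of $C$ in such a component form a group. The component is its cell, and the new markers on the boundary form its marker set. These cells are pairwise disjoint subsets of $K$, so (b) holds. The number of new markers, the groups and their marker sets take $O(|C|\log|C|)=O(|C|\lambda)$ bits.

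The surviving and the new markers together number $\lceil n/w\rceil+O(n/w)=O(n/w)$. Finally, the diagram of each $W_C$ has $O(1)$ parts. Listing them in depth-first order, we can specify those in $K_C$ with $O(1)$ bits.
\end{proof}

\subsection*{A.4\quad The message}

Take the groups and the $M$ markers of Lemma~\ref{lem:groups}. We run a second elimination, now with the sets
\[
U_q=\bigcup_{C\text{ meets }q}W_C .
\]
Their potential is at most $16mr^2$, and every $W_C$ is a tracked set. This time all markers are eliminated, in a uniformly random order. The order is drawn in advance for each possible value of $M$, independently of $G$, and the receiver knows it.

Let $B$ be as in Lemma~\ref{lem:resp}, and put $j^*=\lfloor M/B\rfloor$. The last $j^*$ steps and their atoms are \emph{late}. The other steps and atoms are \emph{early}. Atoms of different steps count as different, even if they coincide as sets.

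\paragraph{Tiling the cells.}
For each group $C$, start with $(K,W)=(K_C,W_C)$ and follow the early steps. At each hit, apply Lemma~\ref{lem:trim}(c). Set the atoms aside and continue with the remaining set $K\cap F$, or stop if nothing remains. This partitions $K_C$ into early atoms and a \emph{remainder} $K_C^*$. The remainder is empty or a cell whose boundary lies in the closure of the tracked set $W$ after the early steps. We call these atoms and the remainder the \emph{tiles} of $C$.

If $j^*=0$, that closure is empty, so the remainder is empty or equal to $\cT$. In this case we count $\cT$ as one additional early atom and not as a remainder. Thus remainders occur only when $j^*\ge1$.

At a hit, $K$, the atoms and the branches are all unions of parts of $W\cup W'$. By Lemma~\ref{lem:diag}(a), the receiver can therefore work out the list of tiles and how their leaving edges match up.

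We next bound the number of tiles. Condition on the steps so far, with $j$ markers remaining. Choose at most four markers of $W$ whose closure contains $\partial K$. If the next marker $x$ is none of them, then either $x\notin W$ or they all lie in $N_x$. In both cases there is no hit. So a hit has probability at most $4/j$, and the expected number of early hits is at most
\[
\sum_{j=j^*+1}^{M}\frac4j\le4(1+\ln B)=O(w^2).
\]
Each hit contributes $O(1)$ tiles. Hence each group has $O(w^2)$ tiles in expectation.

\paragraph{Encoding.}
The message has six parts.
\begin{enumerate}
\item The description in Lemma~\ref{lem:groups}(c). It takes $O(n\lambda)$ bits.

\item The records of the second elimination. By Lemma~\ref{lem:cost} and $M\ge n/w$, they take $O(M\lambda)=O(n\lambda)$ bits in expectation.

\item The idle relations of all atoms and the catalogues of all late atoms. They take $O(Mw^2+j^*B)=O(nw)$ bits. By Lemma~\ref{lem:diag}(c) and gluing, the receiver now knows the catalogue of every remainder.

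\item For each variable, the tile of its group in which it lies. By Jensen's inequality, this takes $O(n\log w)$ bits in expectation.

\item The responses of the early atoms. For an early atom $E$, consider the non-empty sets $C\cap E$, where $C$ runs over the groups that have $E$ as a tile. Each has at most $w$ elements, and the receiver knows them. Collect them in order into batches, closing a batch as soon as it has at least $w$ variables. Send the response of $E$ to each batch.

Every batch has at most $2w$ variables. Each variable lies in at most one batch, and each atom has at most one batch with fewer than $w$ variables. So there are at most $n/w+O(M)=O(n/w)$ batches. By Lemma~\ref{lem:resp}(a), this part takes $O(nw)$ bits.

\item For each group $C$ that meets its remainder, the response of $K_C^*$ to $C\cap K_C^*$, given as an index into the catalogue of $K_C^*$. By Lemma~\ref{lem:resp}(b), this takes $O(w|C|)$ bits, and thus $O(nw)$ bits in total.
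\end{enumerate}
In parts 5 and 6, sets of variables are ordered as in $S$. For every $G$, the expected length of the message is at most a common bound $b=O(n(w+\lambda))$.

\paragraph{Decoding.}
For each group $C$, the receiver knows the response of every tile to the members of $C$ in that tile. For a tile without members of $C$, this is its idle relation. Gluing gives the response of $K_C$ to $C$.

Now fix a query $q$. The cells $K_C$ of the groups that meet $q$ are pairwise disjoint, and together they contain all variables of $q$. Hence the variables of $q$ in $K_C$ are exactly those in $C$, and the response of $K_C$ gives its transfer relation for $q$. Each of these cells is a known union of parts of the initial set $U_q$. The other parts of $U_q$ contain no variable of $q$, and their idle relations are known by Lemma~\ref{lem:diag}(b). Gluing gives the transfer relation of $\cT$, and hence $Q_G(q)$.

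\paragraph{Counting.}
Choose one DAG for each pattern. By averaging, the random orders can be fixed so that the mean length of the messages of these DAGs is at most $b$. At least half of these messages then have length at most $2b$. Different patterns have different messages, so there are at most $2^{2b+2}$ patterns. Since $b=O(n(t+\log(rm/n)))$, and since $m$ was increased by $n$ at the start, Lemma~\ref{lem:count} follows. \qed

\end{document}
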